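# A Short Proof of Exploding Kurtosis in He-Initialized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He-initialization holds the variance of a network's pre-activations fixed from layer to layer. A theorem of Grzejdziak-Zdziarski, Tax, and Loog states that, at bounded width, their kurtosis nevertheless tends to infinity with depth. The original proof studies the spectra of products of $3\times3$ matrices. We obtain the full theorem from two scalar inequalities and a telescoping sum. The proof treats all negative slopes, all symmetric weight distributions, and all widths of at least two at once. It shows that the kurtosis is at least the depth divided by the largest width. A separate short argument proves that the empirical variance vanishes, a conclusion that the original paper reached through an approximation.

**Keywords:** He-initialization · kurtosis · empirical variance · ReLU.

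## 1 Introduction

A deep network is hard to train if its signal shrinks or grows at every layer. He-initialization [6] addresses this by scaling the weights so that the variance of the pre-activations is preserved. A constant variance, however, can be carried by increasingly rare events. Grzejdziak-Zdziarski, Tax, and Loog [2, Theorem 1] made this precise: in a He-initialized leaky ReLU network with widths between $2$ and $w_{max}$, the output kurtosis tends to infinity with depth.

Their proof derives an exact matrix recursion, finds a family of matrices closed under multiplication, locates a Perron eigenvalue, and controls the growth of matrix powers and products. Here, we replace all of this by one comparison. We follow the kurtosis together with the second moment of the mean squared activation. The first is always at least $1$ ahead of the second, and a layer of width $w$ moves the second at least a fraction $1/w$ of the way to the first. Every layer therefore adds at least $1/w$.

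In Section 2, we review earlier work. In Section 3, we fix the setting. In Section 4, we give the proof, which relies on no outside result. In Section 5, which is not needed for the main theorem, we treat the empirical variance. Section 6 discusses the assumptions.

## 2 Related work

Heavy tails at large depth are well documented. For Gaussian weights, [10] showed that the tails become heavier with each layer, and [8] computed the kurtosis of ReLU networks exactly. [3] identified the sum of reciprocal widths as the parameter that governs the fluctuations of gradients, and [4] obtained moment asymptotics for the associated matrix products by counting paths. The same sum appears in our bound.

The argument closest to ours is that of Hanin and Rolnick [5]. For ReLU, they used the martingale structure of the mean squared activation and bounded the conditional variance of each increment from below. This gives exponential growth of its second moment, and hence of the kurtosis. Their one-layer estimate extends to most of the setting of [2], but it fails for slope $\pm1$ with Bernoulli weights (Remark 2). We take the mean squared activation from [5], and Lemma 1 is essentially their conditioning step. Our proof needs no conditional variance estimate and has no exceptional case.

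Exact matrix recursions for fourth moments were given by [9] for linear and ReLU networks of constant width, and by [2] for general slopes and widths. The two expansions in our proof are the standard ones behind these recursions. Our contribution is the observation that comparing them term by term already proves the theorem. This also avoids the last step of [2], which regroups a matrix product by width using $\lambda_{max}(\mathbf M_1\mathbf M_2)=\lambda_{max}(\mathbf M_2\mathbf M_1)$, an identity that by itself permits only cyclic shifts.

The vanishing of the signal has also been studied directly. [9] proved almost sure vanishing for linear networks of width one with uniform weights. [7] proved limit theorems for leaky ReLU networks of constant width under density assumptions, and computed the decay rate for Gaussian and orthogonal weights. Our result in Section 5 gives no rate, but it allows varying widths and discrete weights.

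## 3 Preliminaries

Fix a slope $a\in\mathbb R$, and let $\phi_a(t)=t$ for $t\ge0$ and $\phi_a(t)=at$ for $t<0$. A network with widths $w_0,w_1,\dots$ computes vectors $\mathbf y^{(l)}\in\mathbb R^{w_l}$ by

$$\mathbf y^{(0)}=\mathbf x,\qquad \mathbf y^{(l+1)}=\mathbf W^{(l+1)}\phi_a(\mathbf y^{(l)}).$$

**Definition 1 (following [2]).** *The network is He-initialized if $\mathbf x,\mathbf W^{(1)},\mathbf W^{(2)},\dots$ are independent and the entries of each $\mathbf W^{(l+1)}$ are i.i.d., symmetric about zero, and of variance $\frac{2}{w_l(1+a^2)}$. The input $\mathbf x$ is a He random vector if its entries are symmetric about zero, uncorrelated, and of a common variance $\sigma_x^2\in(0,\infty)$.*

The kurtosis of a zero-mean variable $Y$ is $Kurt[Y]=\mathbb E[Y^4]/\mathbb E[Y^2]^2$, and we allow it to be infinite. Multiplying the input or a weight matrix by a positive constant only rescales the later layers and leaves their kurtosis unchanged. So it does not matter for the kurtosis whether the weights are scaled by fan-in or by fan-out, and we may take $\sigma_x=1$.

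We move the constant of He-initialization into the activation and write

$$\psi=\sqrt{\frac{2}{1+a^2}}\;\phi_a,\qquad z_j^{(l)}=\psi(y_j^{(l)}),\qquad Q_l=\frac1{w_l}\sum_{j=1}^{w_l}(z_j^{(l)})^2.$$

Thus $Q_l$ is the mean squared activation of layer $l$. If $\xi_{ij}^{(l+1)}$ denotes the weight $W_{ij}^{(l+1)}$ rescaled to unit variance, then

$$y_i^{(l+1)}=\frac1{\sqrt{w_l}}\sum_{j=1}^{w_l}\xi_{ij}^{(l+1)}z_j^{(l)}.\tag{1}$$

The activation satisfies

$$\frac{\psi(t)^2+\psi(-t)^2}{2}=t^2,\qquad\text{and so, by convexity,}\qquad\frac{\psi(t)^4+\psi(-t)^4}{2}\ge t^4.\tag{2}$$

We write $\mathcal F_l$ for the $\sigma$-algebra generated by $\mathbf x,\mathbf W^{(1)},\dots,\mathbf W^{(l)}$.

## 4 Theory

In this section, the network is He-initialized and the input is a He random vector with $\sigma_x=1$. The two quantities we compare are

$$\kappa_l=Kurt[y_i^{(l)}]\qquad\text{and}\qquad q_l=\mathbb E[Q_l^2].$$

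For $l\ge1$, the first does not depend on $i$. Lemma 1 relates both to the activations, and Theorem 1 makes the comparison.

**Lemma 1.** *For $l\ge1$, every $y_j^{(l)}$ has mean zero and variance one, and*

$$\mathbb E[(z_j^{(l)})^4]\ge\kappa_l,\qquad \mathbb E[(z_j^{(l)})^2(z_k^{(l)})^2]=q_{l-1}\quad(j\ne k),\qquad q_{l-1}\ge1.$$

*Proof.* Condition on $\mathcal F_{l-1}$. By (1), the $y_j^{(l)}$ are then i.i.d. and symmetric with variance $Q_{l-1}$. By symmetry and (2), the $(z_j^{(l)})^2$ are i.i.d. with mean $Q_{l-1}$, and the fourth moment of $z_j^{(l)}$ is at least that of $y_j^{(l)}$. In particular,

$$\mathbb E[Q_l\mid\mathcal F_{l-1}]=Q_{l-1}.\tag{3}$$

The input entries are symmetric too, so (2) gives $\mathbb E[Q_0]=1$. Hence $\mathbb E[Q_{l-1}]=1$ and $q_{l-1}\ge1$. The other claims follow by taking expectations of the conditional statements. ∎

**Theorem 1.** *In a He-initialized network whose widths are all at least $2$, for any input He random vector and any depth $d\ge2$,*

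$$\kappa_d\ \ge\ 2+\sum_{l=2}^{d-1}\frac1{w_l}.$$

*In particular, if the widths are at most $w_{max}$, then $\kappa_d\ge d/w_{max}\to\infty$.*

*Proof.* Fix $l\ge1$ and write $w=w_l$, $z_j=z_j^{(l)}$, and $\xi=\xi_{11}^{(l+1)}$. Sums over $j\ne k$ run over ordered pairs. Expanding $Q_l^2$ and using Lemma 1 gives

$$q_l=\frac1{w^2}\Big(\sum_j\mathbb E[z_j^4]+\sum_{j\ne k}\mathbb E[z_j^2z_k^2]\Big)\ \ge\ \frac1w\,\kappa_l+\frac{w-1}{w}\,q_{l-1}.\tag{4}$$

Next, expand the fourth power of (1). Averaging first over the signs of the weights removes all terms with an odd power. Since $\mathbb E[\xi^4]\ge1$, what remains is at least the expansion in (4) plus two more copies of its second sum:

$$\kappa_{l+1}=\frac1{w^2}\Big(\mathbb E[\xi^4]\sum_j\mathbb E[z_j^4]+3\sum_{j\ne k}\mathbb E[z_j^2z_k^2]\Big)\ \ge\ q_l+\frac{2(w-1)}{w}\,q_{l-1}\ \ge\ q_l+1.\tag{5}$$

For $l\ge2$, we thus have $\kappa_l\ge q_{l-1}+1$, and (4) becomes

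$$q_l\ge q_{l-1}+\frac1{w_l}.$$

Starting from $q_1\ge1$, we obtain $\kappa_d\ge q_{d-1}+1\ge2+\sum_{l=2}^{d-1}1/w_l$. ∎

This proves Theorem 1 of [2]. No moment was subtracted, so the proof remains valid when some fourth moments are infinite. The next two remarks are by-products of (4) and (5).

*Remark 1 (The growth is exponential).* Let $2\le w_l\le w_{max}$. Inequality (5) also gives $\kappa_{l+1}\ge q_l+q_{l-1}$, so (4) gives $q_l\ge q_{l-1}+q_{l-2}/w_{max}$ for $l\ge2$. Let $r>1$ solve $r^2=r+1/w_{max}$. By induction $q_l\ge r^{l-1}$, and therefore $\kappa_d\ge r^{d-2}$.

*Remark 2 (Width one).* Suppose that all weights have the same kurtosis $\kappa_w$. It is stated without proof in [2] that layers of width one may be admitted if $|a|\ne1$ or $\kappa_w\ne1$. This follows from the one-layer argument of [5], adapted to general slopes. The second average in (2) equals $\rho t^4$ with $\rho=1+\big(\frac{1-a^2}{1+a^2}\big)^2$, so (4) holds with $\rho\kappa_l$ in place of $\kappa_l$. The two expansions show that $\kappa_{l+1}\ge mq_l$ at any width, where $m=\min(\kappa_w,3)$. Hence, for $l\ge2$,

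$$q_l\ge\Big(1+\frac{\rho m-1}{w_{max}}\Big)q_{l-1},$$

and $\rho m>1$ under the stated condition.

When $|a|=1$ and $\xi=\pm1$, no bound $\mathbb E[Q_{l+1}^2\mid\mathcal F_l]\ge(1+c)Q_l^2$ with $c>0$ holds in general, at any width: if layer $l$ has a single nonzero entry, then $Q_{l+1}=Q_l$. Theorem 1 covers this case because (5) averages over layer $l$ as well.

## 5 Vanishing empirical variance

In [2], the vanishing of the empirical variance is inferred from exploding kurtosis through a chi-squared approximation. The implication does not hold for general distributions. A symmetric variable with absolute value $d$ with probability $d^{-3}$, and $1$ otherwise, has variance tending to one and kurtosis tending to infinity, yet it converges in distribution to a fair sign.

For networks the conclusion is true, and we prove it directly. The idea is borrowed from the classical proof that a critical branching process dies out: a convergent martingale that keeps jumping can only converge to zero. We use Doob's theorem that a nonnegative martingale converges almost surely to a finite limit (see [1, Chapter 4] for both). We also use the following case of the Paley–Zygmund inequality.

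**Lemma 2.** *If $\mathbb E[X^2]=1$ and $\mathbb E[X^4]\le K<\infty$, then $\mathbb P(X^2\ge\frac34)\ge\frac1{16K}$.*

*Proof.* By Cauchy–Schwarz, $\frac14\le\mathbb E[X^2\mathbf 1_{\{X^2\ge3/4\}}]\le\sqrt{K\,\mathbb P(X^2\ge3/4)}$. ∎

**Theorem 2.** *Consider a He-initialized network with $2\le w_l\le w_{max}$ whose weights have kurtosis at most $K<\infty$. If the input is a fixed vector or a He random vector, then $y_1^{(d)}\to0$ in probability. Consequently, the empirical variance of this output over any fixed finite data set tends to zero in probability.*

*Proof.* Identity (3) uses no property of the input distribution, so in both cases $(Q_l)$ is a nonnegative martingale. Let $Q_\infty$ be its finite almost sure limit.

By (2) and positive homogeneity, there is a sign $s$ with $|\psi(st)|\ge t$ for all $t\ge0$. Let $s_j$ be the sign of $z_j^{(l)}$, taken to be $+1$ at zero. Let $A_l$ be the event that $s\,s_j\,\xi_{ij}^{(l+1)}\ge\sqrt3/2$ for all $i,j$. By symmetry and Lemma 2,

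$$\mathbb P(A_l\mid\mathcal F_l)\ge\varepsilon:=(32K)^{-w_{max}^2}.$$

Any $n$ of the events $A_{2k}\cap A_{2k+1}$ therefore all fail with probability at most $(1-\varepsilon^2)^n$. So, almost surely, infinitely many of them occur.

On $A_l$, there is no cancellation in (1), and for every $i$,

$$|z_i^{(l+1)}|\ge s\,y_i^{(l+1)}\ge\frac{\sqrt3}{2\sqrt{w_l}}\sum_j|z_j^{(l)}|\ge\frac{\sqrt3}2\sqrt{Q_l}.$$

If $A_{l+1}$ occurs too, the first two inequalities, applied one layer later, give $|z_i^{(l+2)}|\ge\frac34\sqrt{w_{l+1}Q_l}$ for every $i$. Hence $Q_{l+2}\ge\frac98Q_l$. This happens infinitely often, so $Q_\infty\ge\frac98Q_\infty$, and $Q_\infty=0$ almost surely.

For $t>0$, the conditional Chebyshev inequality and bounded convergence now give

$$\mathbb P(|y_1^{(d)}|\ge t)\le\mathbb E[\min(1,Q_{d-1}/t^2)]\to0.$$

Finally, the empirical variance over inputs $\mathbf x_1,\dots,\mathbf x_n$, with $n\ge2$, is at most $\frac1{n-1}\sum_k y_1^{(d)}(\mathbf x_k)^2$. Each of these finitely many terms tends to zero in probability. ∎

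Theorem 2 also gives a second proof that the kurtosis diverges in the setting of [2], with no moment recursion at all. If $\kappa_d$ were bounded along a subsequence, Lemma 2 would keep $\mathbb P((y_1^{(d)})^2\ge\frac34)$ bounded away from zero along it, contradicting Theorem 2.

## 6 Discussion

The kurtosis explodes because the mixed moments are counted three times in (5) and only once in (4). Beyond the unit variance and symmetry of the weights, no information about their distribution is needed. For this reason, Theorem 1 holds under weaker assumptions than those of [2]. The weight distribution may change from layer to layer, the input entries may be arbitrarily dependent and have different kurtoses, and the widths may be unbounded as long as $\sum_l1/w_l=\infty$. The lower bound on the widths cannot simply be dropped, since a linear network of width one with weights $\pm1$ preserves the absolute value of its input.

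The proof does rely on the entries of a layer being conditionally i.i.d. and symmetric. Shared weights, skip connections, and orthogonal initialization break this property, so the extensions conjectured in [2] for those settings are not settled here.

## References

1. Durrett, R.: Probability: Theory and Examples, 5th edn. Cambridge University Press (2019)
2. Grzejdziak-Zdziarski, M., Tax, D.M.J., Loog, M.: The vanishing empirical variance in randomly initialized deep ReLU networks. In: ECML PKDD (2025)
3. Hanin, B.: Which neural net architectures give rise to exploding and vanishing gradients? In: Advances in Neural Information Processing Systems, vol. 31 (2018). arXiv:1801.03744
4. Hanin, B., Nica, M.: Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994 (2018)
5. Hanin, B., Rolnick, D.: How to start training: The effect of initialization and architecture. In: Advances in Neural Information Processing Systems, vol. 31 (2018). arXiv:1803.01719
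6. He, K., Zhang, X., Ren, S., Sun, J.: Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In: IEEE ICCV, pp. 1026–1034 (2015)
7. Kogler, C., Schwarz, T., Kittle, S.: Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949 (2026)
8. Noci, L., Bachmann, G., Roth, K., Nowozin, S., Hofmann, T.: Precise characterization of the prior predictive distribution of deep ReLU networks. In: Advances in Neural Information Processing Systems, vol. 34 (2021). arXiv:2106.06615
9. Orvieto, A., Kohler, J., Pavllo, D., Hofmann, T., Lucchi, A.: Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763 (2021)
10. Vladimirova, M., Verbeek, J., Mesejo, P., Arbel, J.: Understanding priors in Bayesian neural networks at the unit level. In: Proceedings of the 36th International Conference on Machine Learning, PMLR 97, pp. 6458–6467 (2019)
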